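\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Riccati Theorems for Discrete-Time Complex-Valued Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns infinite-horizon linear quadratic regulation (LQR), with positive definite state and control weights, for discrete-time complex-valued linear systems. For stabilizable systems, Zhou showed that a fixed-point iteration increases to the positive definite solution of a bimatrix Riccati equation. He also showed that, in the antilinear case, this solution is shared by an anti-Riccati equation and a normal Riccati equation. We prove these theorems from one completion of squares, without assuming any result of control theory. Once a solution exists, a single inequality gives convergence, a geometric error bound and uniqueness. Existence follows by normalizing the iterates: if they are unbounded, their limiting direction exhibits an uncontrollable mode of modulus at least one. The normal Riccati equation and its gain formula come from a change of variables in a two-step cost.

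\medskip
\noindent\textbf{Keywords:} Linear quadratic regulation; Complex-valued linear systems; Antilinear systems; Riccati equations.
\end{abstract}

\section{Introduction}

In a complex-valued linear system, the next state is a linear function of the state, the control and their conjugates. Such models occur in linear quantum dynamics \cite{zhang}, and they include both normal linear systems and antilinear systems, in which only the conjugates appear. Zhou \cite{zhouA} developed their theory in terms of bimatrices.

For normal systems, the solution of the LQR problem by a Riccati equation is classical \cite{am,bertsekas,dl}. Wu, Qian, Liu and Sreeram \cite{wu} introduced an anti-Riccati equation for antilinear systems. Lin and Chiang \cite{lc} studied its positive definite solution and showed, by expansions based on the Woodbury formula, that the square of the anti-Riccati map is a normal Riccati map. Chiang and Fan \cite{cf} carried this reduction over to maximal solutions and indefinite weights. For positive definite weights and stabilizable systems, Zhou \cite{zhouB} established the convergence of the bimatrix Riccati iteration. He used it to solve the anti-Riccati equation, and he identified the solutions of the bimatrix, anti- and normal Riccati equations. His results rest on the rank test and the LQR theorem of \cite{zhouA}, which extend the classical ones.

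In this paper we prove all four theorems of \cite{zhouB} under their original hypotheses, together with the results of \cite{zhouA} on which they depend. The usual route begins with the rank test \cite{hautus}, which supplies a stabilizing gain through the Kalman decomposition and pole assignment. That gain bounds the iterates, and a stability argument then gives uniqueness and identifies the limit. We shorten this route in three places.
\begin{enumerate}
\item Convergence to a given solution, and hence uniqueness, follows from one inequality. No stability argument is involved.
\item The rank condition bounds the iterates directly. No canonical form, pole assignment, preliminary gain or Lyapunov equation is needed, and the rank test comes out as a consequence.
\item The normal Riccati equation and its gain are obtained together by minimizing one function in two ways. This replaces the matrix expansions of \cite{lc,cf}.
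\end{enumerate}

Several ingredients are not ours. Completion of squares, monotonicity of the iteration and the telescoping proof of optimality are textbook material \cite{am,bertsekas}. The inequality in item 1 is the value iteration estimate of Lincoln and Rantzer \cite{lr}, specialized to quadratic costs. The semidefinite matrix produced in item 2 is a certificate of the kind found in the theorems of alternatives of \cite{bv}; see also \cite{dp} for the link between uncontrollable modes and unbounded solution sets of Riccati inequalities. The substitution in item 3 appears for feedback gains in \cite{cf}. The contribution here is the short, self-contained proof that these ideas give when combined. The arXiv text of \cite{zhouB} that we used does not print the proofs of its theorems, so the comparison above refers to the dependencies stated there and to the proofs in \cite{bertsekas,cf,lc}.

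\textbf{Notation}: The conjugate, transpose and conjugate transpose of a matrix $M$ are $M^{\#}$, $M^{\mathrm{T}}$ and $M^{\HH}$. Two complex matrices of equal size define the bimatrix $\{M_1,M_2\}$, which is the map $x\mapsto M_1x+M_2^{\#}x^{\#}$. Bimatrices are denoted by calligraphic letters, and a matrix $M$ is identified with $\{M,0\}$. For a Hermitian matrix or bimatrix $\cX$ we write $\cX[x]=\operatorname{Re}(x^{\HH}\cX x)$. The $k$-fold composition of a map $F$ is $F^k$.

\section{Optimal Control of Complex-Valued Linear Systems}

\subsection{The System and Its Real Form}

Let $\cA=\{A_1,A_2\}$ and $\cB=\{B_1,B_2\}$, with $A_i\in\CC^{n\times n}$ and $B_i\in\CC^{n\times m}$, and consider
\begin{equation}\label{sys}
x(k+1)=\cA x(k)+\cB u(k),\qquad x(0)=x_0\in\CC^n .
\end{equation}
The system is \emph{normal} if $A_2$ and $B_2$ vanish, and \emph{antilinear} if $A_1$ and $B_1$ vanish.

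As in \cite{zhouA}, regard $\CC^n$ as $\RR^{2n}$ with the inner product $\operatorname{Re}(x^{\HH}y)$. Bimatrices are then exactly the real-linear maps, and $\{M_1,M_2\}^{\HH}=\{M_1^{\HH},M_2^{\mathrm{T}}\}$ is the adjoint. Thus, in the coordinates $(\operatorname{Re}x,\operatorname{Im}x)$, a bimatrix is a real matrix and a Hermitian bimatrix is a real symmetric matrix. Products, inverses and the semidefinite order have their usual meaning.

\begin{definition}
System (\ref{sys}) is stabilizable if, for some bimatrix $\cK$, the system $x(k+1)=(\cA+\cB\cK)x(k)$ is asymptotically stable, that is, all its solutions tend to zero.
\end{definition}

The rank condition of \cite{zhouA} is
\begin{equation}\label{rank}
\rank\begin{bmatrix}
\lambda I_n-A_1&-A_2^{\#}&B_1&B_2^{\#}\\
-A_2&\lambda I_n-A_1^{\#}&B_2&B_1^{\#}
\end{bmatrix}=2n\qquad\text{for all }|\lambda|\ge1 .
\end{equation}
The invertible change of coordinates from $(\operatorname{Re}x,\operatorname{Im}x)$ to $(x,x^{\#})$ turns the real matrix of $\{M_1,M_2\}$ into $\left[\begin{smallmatrix}M_1&M_2^{\#}\\ M_2&M_1^{\#}\end{smallmatrix}\right]$. Hence (\ref{rank}) says that $\rank[\lambda I_{2n}-\cA,\ \cB]=2n$ for all $|\lambda|\ge1$, with $\cA$ and $\cB$ read as real matrices.

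\subsection{Problem Formulation and the Riccati Map}

Throughout the paper, $Q\in\CC^{n\times n}$ and $R\in\CC^{m\times m}$ are positive definite. Put
\[
\ell(x,u)=Q[x]+R[u],\qquad J(u)=\sum_{k=0}^{\infty}\ell(x(k),u(k)).
\]
The LQR problem is \emph{solvable} if, for every $x_0$, the cost $J$ attains a finite minimum over all control sequences. Since $Q>0$,
\begin{equation}\label{decay}
J(u)<\infty\quad\Longrightarrow\quad x(k)\to0 .
\end{equation}
For a bimatrix $\cX\ge0$ define
\begin{align*}
\cS(\cX)&=R+\cB^{\HH}\cX\cB>0,\\
\cK(\cX)&=-\cS(\cX)^{-1}\cB^{\HH}\cX\cA,\\
F(\cX)&=Q+\cA^{\HH}\cX\cA-\cA^{\HH}\cX\cB\,\cS(\cX)^{-1}\cB^{\HH}\cX\cA .
\end{align*}
The bimatrix Riccati equation is
\begin{equation}\label{are}
\cP=F(\cP),\qquad \cP=\{P_1,P_2\}.
\end{equation}

\begin{lemma}\label{square}
For all $\cX\ge0$, $x\in\CC^n$ and $u\in\CC^m$,
\begin{equation}\label{sq}
\ell(x,u)+\cX[\cA x+\cB u]=F(\cX)[x]+\cS(\cX)[u-\cK(\cX)x].
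\end{equation}
Consequently,
\begin{equation}\label{min}
F(\cX)[x]=\min_u\big(\ell(x,u)+\cX[\cA x+\cB u]\big),
\end{equation}
the only minimizer is $u=\cK(\cX)x$, and $F$ is order preserving with $F(0)=Q$.
\end{lemma}

\begin{proof}
Both sides of (\ref{sq}) expand to
\[
(Q+\cA^{\HH}\cX\cA)[x]+2\operatorname{Re}(u^{\HH}\cB^{\HH}\cX\cA x)+\cS(\cX)[u].
\]
Since $\cS(\cX)>0$, this gives (\ref{min}) and the minimizer. The right side of (\ref{min}) is nondecreasing in $\cX$.
\end{proof}

\subsection{Iterative Solution of the Riccati Equation}

The iteration of \cite{zhouB} is
\begin{equation}\label{iter}
\cP(0)=Q,\qquad \cP(k+1)=F(\cP(k)),
\end{equation}
so that $\cP(k)=F^{k+1}(0)$. Applying $F^{k+1}$ to $0\le Q$ shows, for every system (\ref{sys}), that
\begin{equation}\label{mono}
Q\le\cP(k)\le\cP(k+1),\qquad k\ge0 .
\end{equation}

\begin{theorem}\label{conv}
Let $\cP>0$ solve (\ref{are}), and choose $\theta\in[0,1)$ with $Q\ge(1-\theta)\cP$, as is possible because $Q>0$. Then
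\begin{equation}\label{rate}
(1-\theta^{k+1})\cP\le\cP(k)\le\cP,\qquad k\ge0 .
\end{equation}
In particular, $\cP(k)$ increases to $\cP$, and (\ref{are}) has no other positive definite solution.
\end{theorem}

\begin{proof}
Applying $F^{k+1}$ to $0\le\cP$ gives the upper bound. For $0\le s\le1$ and all $x,u$, formula (\ref{min}) and $F(\cP)=\cP$ give
\[
\ell(x,u)+(1-s)\cP[\cA x+\cB u]\ \ge\ s\,Q[x]+(1-s)\cP[x]\ \ge\ (1-\theta s)\cP[x].
\]
Minimizing over $u$ yields $F((1-s)\cP)\ge(1-\theta s)\cP$. The lower bound follows by taking $s=1,\theta,\theta^2,\ldots$ in turn. Uniqueness holds because the sequence (\ref{iter}) does not depend on $\cP$.
\end{proof}

Together with (\ref{mono}), this proves Theorem 1 of \cite{zhouB} and adds an error bound.

\begin{remark}
For $\cX>0$ the Riccati map has the familiar second form
\begin{equation}\label{wood}
F(\cX)=Q+\cA^{\HH}\big(\cX^{-1}+\cB R^{-1}\cB^{\HH}\big)^{-1}\cA .
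\end{equation}
Indeed, $(\cX^{-1}+\cB R^{-1}\cB^{\HH})\cX\cB=\cB R^{-1}\cS(\cX)$, so $\cX-\cX\cB\,\cS(\cX)^{-1}\cB^{\HH}\cX$ is the inverse of $\cX^{-1}+\cB R^{-1}\cB^{\HH}$. We need (\ref{wood}) only to match the formulas of \cite{zhouB}.
\end{remark}

\subsection{Existence of a Solution}

The next theorem shows that the solution in Theorem \ref{conv} exists exactly when the system is stabilizable. It contains Lemmas 1 and 2 of \cite{zhouB}, which are quoted there from \cite{zhouA}.

\begin{theorem}\label{exist}
For system (\ref{sys}), the following are equivalent.
\begin{enumerate}
\item[(a)] The LQR problem is solvable.
\item[(b)] The system is stabilizable.
\item[(c)] The rank condition (\ref{rank}) holds.
\item[(d)] Equation (\ref{are}) has a solution $\cP>0$, which is unique by Theorem \ref{conv}.
\end{enumerate}
When they hold, the unique optimal control is $u(k)=\cK(\cP)x(k)$, the closed-loop system is asymptotically stable, and $J_{\min}=\cP[x_0]$.
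\end{theorem}

\begin{proof}
In the first two steps we use real coordinates. Thus $x\in\RR^{2n}$, and bimatrices are real matrices, which also act on complex vectors.

\emph{(a) or (b) implies (c).} In either case every $x_0$ starts a trajectory that tends to zero; for (a), use (\ref{decay}). If (c) fails, then $w^{\HH}\cA=\lambda w^{\HH}$ and $w^{\HH}\cB=0$ for some nonzero $w\in\CC^{2n}$ and some $|\lambda|\ge1$. Every trajectory then satisfies $w^{\HH}x(k)=\lambda^kw^{\HH}x_0$. Choosing $x_0$ with $w^{\HH}x_0\ne0$ gives a contradiction.

\emph{(c) implies (d).} If the increasing sequence $\cP(k)$ is bounded, it converges to some $\cP\ge Q$, and $F(\cP)=\cP$ by continuity. Suppose instead that $\|\cP(k)\|\to\infty$. A subsequence of $\cP(k)/\|\cP(k)\|$ converges to some nonzero $\cM\ge0$. By (\ref{mono}) and (\ref{min}),
\[
\cP(k)[x]\le\cP(k+1)[x]\le\ell(x,u)+\cP(k)[\cA x+\cB u].
\]
Dividing by $\|\cP(k)\|$ and passing to the limit removes the cost term:
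\begin{equation}\label{cert}
\cM[x]\le\cM[\cA x+\cB u]\qquad\text{for all }x,u .
\end{equation}
Adding the inequalities for the real and imaginary parts extends (\ref{cert}) to $x\in\CC^{2n}$ and $u\in\CC^{2m}$. In $\CC^{2n}$, let
\[
Z=\ker\cM=\{x:\cM[x]=0\},\qquad W=Z+\operatorname{im}\cB,\qquad V=\{x:\cA x\in W\}.
\]
By (\ref{cert}), $V\subseteq Z\subseteq W$. On the other hand $\dim V\ge\dim W$, because $V$ is the kernel of a linear map $\CC^{2n}\to\CC^{2n}/W$. Hence $V=Z=W$, which gives $\cA Z\subseteq Z$ and $\operatorname{im}\cB\subseteq Z$.

Since $\cM\ne0$, the quotient $\CC^{2n}/Z$ is nonzero, and the map that $\cA$ induces on it has an eigenvalue $\lambda$. Take $x\notin Z$ with $\cA x-\lambda x\in Z$. Then (\ref{cert}) with $u=0$ gives
\[
0<\cM[x]\le\cM[\cA x]=|\lambda|^2\cM[x],
\]
so $|\lambda|\ge1$. Modulo $Z$, the map $\lambda I_{2n}-\cA$ is not onto and $\cB$ is zero. Therefore $\rank[\lambda I_{2n}-\cA,\ \cB]<2n$, contrary to (c).

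\emph{(d) implies (a), (b) and the last assertion.} Summing (\ref{sq}) with $\cX=\cP$ along a trajectory gives
\[
\sum_{k<T}\ell(x(k),u(k))+\cP[x(T)]=\cP[x_0]+\sum_{k<T}\cS(\cP)[u(k)-\cK(\cP)x(k)].
\]
The feedback $u=\cK(\cP)x$ thus has finite cost from every $x_0$, so it is stabilizing by (\ref{decay}). For any control of finite cost, (\ref{decay}) lets us pass to the limit $T\to\infty$:
\[
J(u)=\cP[x_0]+\sum_{k=0}^{\infty}\cS(\cP)[u(k)-\cK(\cP)x(k)].
\]
Since $\cS(\cP)>0$, the minimum is $\cP[x_0]$, and only this feedback attains it.
\end{proof}

\section{Optimal Control of Antilinear Systems}

We now specialize to
\begin{equation}\label{anti}
x(k+1)=\big(A_2x(k)+B_2u(k)\big)^{\#}.
\end{equation}
The only additional fact needed is that $X[y^{\#}]=X^{\#}[y]$ for a Hermitian matrix $X$.

\subsection{The Anti-Riccati Equation}

For a matrix $X\ge0$ put
\[
S_A(X)=R+B_2^{\HH}X^{\#}B_2,\qquad K_A(X)=-S_A(X)^{-1}B_2^{\HH}X^{\#}A_2,
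\]
\[
F_A(X)=Q+A_2^{\HH}X^{\#}A_2-A_2^{\HH}X^{\#}B_2\,S_A(X)^{-1}B_2^{\HH}X^{\#}A_2 .
\]
The anti-Riccati equation is
\begin{equation}\label{aare}
P_A=F_A(P_A).
\end{equation}
Lemma \ref{square}, applied to the normal system $(A_2,B_2)$ and the weight $X^{\#}$, gives
\begin{equation}\label{asq}
\ell(x,u)+X\big[(A_2x+B_2u)^{\#}\big]=F_A(X)[x]+S_A(X)[u-K_A(X)x].
\end{equation}
The left side is the function minimized in (\ref{min}) for system (\ref{anti}). Comparing minima and minimizers, we obtain
\begin{equation}\label{restrict}
F(\{X,0\})=\{F_A(X),0\},\qquad \cK(\{X,0\})=\{K_A(X),0\}.
\end{equation}

\begin{theorem}\label{thA}
For system (\ref{anti}), the following are equivalent.
\begin{enumerate}
\item[(a)] The LQR problem is solvable.
\item[(b)] The system is stabilizable.
\item[(c)] $\rank[\mu I_n-A_2A_2^{\#},\ B_2,\ A_2B_2^{\#}]=n$ for all $|\mu|\ge1$.
\item[(d)] Equation (\ref{aare}) has a solution $P_A>0$.
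\end{enumerate}
When they hold, $P_A$ is unique, $\{P_A,0\}$ is the positive definite solution of (\ref{are}), and $F_A^k(Q)$ increases to $P_A$. The optimal control is the normal feedback $u(k)=K_A(P_A)x(k)$, the closed-loop system is asymptotically stable, and $J_{\min}=x_0^{\HH}P_Ax_0$.
\end{theorem}

\begin{proof}
By (\ref{restrict}), $P_A$ solves (\ref{aare}) if and only if $\{P_A,0\}$ solves (\ref{are}). By Theorem \ref{conv}, any positive definite solution of (\ref{are}) is the limit of $\cP(k)=\{F_A^k(Q),0\}$, so it has this form. Hence (d) is condition (d) of Theorem \ref{exist}.

In (\ref{rank}), with $A_1=0$ and $B_1=0$, multiply the second block row by $\lambda$ and add $A_2$ times the first. The result is
\[
\begin{bmatrix}
\lambda I_n&-A_2^{\#}&0&B_2^{\#}\\
0&\lambda^2I_n-A_2A_2^{\#}&\lambda B_2&A_2B_2^{\#}
\end{bmatrix}.
\]
So (\ref{rank}) is (c) with $\mu=\lambda^2$. All the assertions now follow from Theorems \ref{conv} and \ref{exist} and from (\ref{restrict}).
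\end{proof}

This proves Theorem 2 and Corollary 1 of \cite{zhouB}.

\subsection{The Normal Riccati Equation}

Define
\begin{equation}\label{data}
\begin{aligned}
A_N&=A_2^{\#}\big(A_2+B_2K_A(Q)\big),& B_N&=\begin{bmatrix}B_2^{\#}&A_2^{\#}B_2\end{bmatrix},\\
Q_N&=F_A(Q)>0,& R_N&=\operatorname{diag}\big(R^{\#},S_A(Q)\big)>0 .
\end{aligned}
\end{equation}
These are the coefficients used in \cite{zhouB}, since $Q_N=Q+A_2^{\HH}\big((Q^{\#})^{-1}+B_2R^{-1}B_2^{\HH}\big)^{-1}A_2$ by (\ref{wood}). Let $F_N$ and $K_N$ be the Riccati map and the gain of the normal system $(A_N,B_N)$ with weights $Q_N$ and $R_N$:
\begin{align*}
K_N(X)&=-(R_N+B_N^{\HH}XB_N)^{-1}B_N^{\HH}XA_N,\\
F_N(X)&=Q_N+A_N^{\HH}XA_N+A_N^{\HH}XB_NK_N(X).
\end{align*}
The normal Riccati equation is
\begin{equation}\label{nare}
P_N=F_N(P_N).
\end{equation}

\begin{lemma}\label{two}
For every matrix $X\ge0$,
\[
F_N(X)=F_A(F_A(X)),\qquad K_A(F_A(X))=K_A(Q)+\begin{bmatrix}0&I_m\end{bmatrix}K_N(X).
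\]
\end{lemma}

\begin{proof}
Starting from $x$, apply the controls $u$ and $v$ to reach $y=(A_2x+B_2u)^{\#}$ and then $z=(A_2y+B_2v)^{\#}$. Consider
\[
C=\ell(x,u)+\ell(y,v)+X[z].
\]
Minimize over $v$ and then over $u$. By (\ref{asq}), the minimum is $F_A(F_A(X))[x]$, and it is attained at a unique pair, in which $u=K_A(F_A(X))x$.

Now make the bijective change of variables
\[
w=\begin{bmatrix}v^{\#}\\ u-K_A(Q)x\end{bmatrix}.
\]
Then $z=A_2^{\#}(A_2x+B_2u)+B_2^{\#}v^{\#}=A_Nx+B_Nw$. Rewriting $\ell(x,u)+Q[y]$ by (\ref{asq}) with $X=Q$, and using $R[v]=R^{\#}[v^{\#}]$, we get
\[
C=Q_N[x]+R_N[w]+X[A_Nx+B_Nw].
\]
By Lemma \ref{square}, the minimum is $F_N(X)[x]$, attained at $w=K_N(X)x$. Equating the two minima, and the two optimal values of $u$, proves the lemma.
\end{proof}

\begin{theorem}\label{thN}
Conditions (a)--(d) of Theorem \ref{thA} hold if and only if (\ref{nare}) has a solution $P_N>0$. In that case $P_N$ is unique and equals $P_A$. The optimal control is $u(k)=K_1^{*}x(k)$, where
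\begin{equation}\label{gain}
\begin{aligned}
K_1^{*}={}&-(R+B_2^{\HH}Q^{\#}B_2)^{-1}B_2^{\HH}Q^{\#}A_2\\
&-\begin{bmatrix}0&I_m\end{bmatrix}(R_N+B_N^{\HH}P_NB_N)^{-1}B_N^{\HH}P_NA_N,
\end{aligned}
\end{equation}
the closed-loop system is asymptotically stable, and $J_{\min}=x_0^{\HH}P_Nx_0$.
\end{theorem}

\begin{proof}
Since $F_N=F_A^2$, every solution $P_A>0$ of (\ref{aare}) solves (\ref{nare}). Conversely, if $P_N>0$ solves (\ref{nare}), then so does $F_A(P_N)\ge Q$. By Theorem \ref{conv}, applied to the normal system (\ref{data}), equation (\ref{nare}) has at most one positive definite solution. Hence $F_A(P_N)=P_N$. Lemma \ref{two} with $X=P_N$ shows that (\ref{gain}) equals $K_A(P_A)$, and Theorem \ref{thA} gives the rest.
\end{proof}

This proves Theorem 3 of \cite{zhouB}.

\subsection{Comparison of the Three Equations}

Theorem 4 of \cite{zhouB} is now immediate from Theorems \ref{exist}--\ref{thN}.

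\begin{corollary}
For system (\ref{anti}), if one of the equations (\ref{are}), (\ref{aare}) and (\ref{nare}) has a positive definite solution, then each has exactly one. These solutions satisfy $P_2=0$ and $P_1=P_A=P_N$, and they give the same optimal gain.
\end{corollary}

\begin{remark}
By Lemma \ref{two}, $F_N^k(Q_N)=F_A^{2k+1}(Q)$. Each step of the normal iteration is therefore two steps of the anti-Riccati iteration, as observed in \cite{lc}. For a stabilizable system (\ref{anti}), the bound (\ref{rate}) gives $0\le P_N-F_N^k(Q_N)\le\theta^{2k+2}P_N$.
\end{remark}

\section{Conclusion}

For positive definite weights, the four Riccati theorems of \cite{zhouB} and the solvability criteria behind them have been derived from the identity (\ref{sq}). Scaling a solution gives convergence and uniqueness, normalizing the iterates gives existence, and applying the identity over two steps gives the normal Riccati equation of an antilinear system. The hypothesis $Q>0$ is used in (\ref{decay}) and in the choice of $\theta$, and semidefinite state weights are not treated here.

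\end{document}
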